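# Asymptotically minimax estimation in regression with a missing covariate under single-index moment models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear regression with one covariate missing at random, when the first $k$ conditional moments of that covariate depend on the observed variables through a single index. For $k=2$, Sun and Wang (2019) derived the limit law of a mean-score estimator, with the index held at its true value and selection probabilities bounded away from zero. We construct a root-$n$ consistent estimator that allows an unknown index and selection probabilities that are merely measurable and may approach zero. We assume identifiability, a link with a Hölder derivative, a bounded conditional density of the response, and moments of all orders for the data and the inverse selection probability. For $k\ge2$ the asymptotic covariance never exceeds that of augmented inverse-probability weighted least squares or, for a known index, that of Sun and Wang. The gain can be arbitrarily large. For nondegenerate bounded designs, in which the missing covariate has a nonzero coefficient and the other covariates have an atomless law, we find the exact local asymptotic minimax covariance and show that our estimator attains it. This covariance can be strictly larger than the classical semiparametric bound.

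**Keywords** Generalized method of moments · Local asymptotic minimaxity · Mean score · Missing at random · Single-index model

## 1 Introduction

In many regression studies one covariate is recorded for only part of the sample, and little is known about how that part was selected. Consider the model

$$Y=W^\top\beta+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0,\qquad P(R=1\mid X,Q)=\pi(Q),\tag{1}$$

where $W=(1,X,Z^\top)^\top$ and $\beta=(\beta_0,\beta_1,\beta_Z^\top)^\top$. The vector $Q=(Y,Z^\top)^\top$ is always observed, and the scalar $X$ is observed when $R=1$. We wish to estimate $\beta$ from $n$ independent subjects, with $\pi$ unknown.

Weighted estimating equations are the standard semiparametric approach. Robins et al. (1994) introduced augmented inverse-probability weighting (AIPW) and found the information bound for (1). Later methods use kernels (Wang and Wang 2001), sieves (Chen et al. 2008), several working models (Han 2014) or machine learning (Chernozhukov et al. 2018). Han and Ding (2026) give a recent account of the efficiency of sieve imputation. These results need a correct working model, or rates of approximation for functions of the whole vector of observed variables.

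Dimension reduction offers another route; see Hu et al. (2010) for missing responses and Yang and Wang (2019) for missing predictors. The work closest to ours is that of Sun and Wang (2019), who use the case $k=2$ of

$$E(H\mid Q)=g(U),\qquad H=(X,\dots,X^k)^\top,\qquad U=Y-\gamma^\top Z,\tag{2}$$

with $g$ unknown. Their main theorem gives the asymptotic normality of one estimator. It leaves open how well $\beta$ can be estimated under (1) and (2).

We improve that theorem in three ways.

- Our limit theory accounts for estimation of the index. It needs no smoothness of $\pi$ or of any density, and no positive lower bound on $\pi$. In exchange we require moments of all orders, including those of $1/\pi$, and a bounded density of $Y$ given $Z$.
- For a known index, our asymptotic covariance is at most theirs, and it can be smaller by an arbitrary factor.
- For nondegenerate bounded designs with $\beta_1\ne0$ and atomless $Z$, no estimator has a smaller local asymptotic minimax risk.

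The last result does not follow from the usual information bound, which we show can be too small.

Several of our tools are borrowed. Approaching a bound through a growing list of moment conditions goes back to Chamberlain (1987); see also Newey (2004) and Hristache and Patilea (2011). Our information matrix has the form given by Ai and Chen (2012) for sequential moment restrictions, applied to a model larger than (1) and (2). Ritov and Bickel (1990) showed that information bounds need not be attainable. Seeking the attainable bound by mixing over rough nuisance functions is the idea of Robins and Ritov (1997), and paired sign perturbations appear in Robins et al. (2009). To our knowledge, the exact bound for (1) and (2), and its attainment without smoothness of $\pi$, are new.

Section 2 reviews the estimators used for comparison, and Sect. 3 defines ours. Section 4 states the results, Sect. 5 gives two examples, and Sect. 6 concludes. The regularity conditions and proofs are in the Appendix.

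## 2 Brief review of existing methods

### 2.1 Augmented inverse-probability weighted estimator

Put $T=W\varepsilon$, $\psi=E(T\mid Q)$ and $\mathbf D=E(WW^\top)$. When its nuisance functions are estimated well enough, the AIPW least squares estimator has asymptotic covariance

$$\tilde\Sigma=\mathbf D^{-1}\operatorname{cov}\{\psi+R(T-\psi)/\pi\}\,\mathbf D^{-1}.$$

The multivariate kernel estimators of Wang and Wang (2001) have the same covariance.

### 2.2 Single-index mean-score estimator

Reilly and Pepe (1995) replaced each missing score by an estimate of $\psi$. Sun and Wang (2019) obtain this estimate by smoothing $X$ and $X^2$ against $U$. They display the index restriction for $X$ only, but use it for $X^2$ as well.

Let $e=H-g(U)$. For $k\ge2$ we have $T-\psi=\Xi e$, where $\Xi=\Xi(Q)$ is the matrix of coefficients of $H$ in $T$. In this notation the covariance in their Theorem 1 is

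$$\Sigma_A=\mathbf D^{-1}\operatorname{cov}(\varphi_A)\mathbf D^{-1},\qquad
\varphi_A=\psi+R\left[\Xi+\frac{E\{(1-R)\Xi\mid U\}}{E(R\mid U)}\right]e .$$

## 3 Proposed methodology

### 3.1 The index and the available moment restrictions

The formula for $\Sigma_A$ holds $\gamma$ fixed, whereas Sun and Wang implement their method with $\gamma=\beta_Z$ estimated. Section 5.1 shows that the distinction matters. We treat three cases together:

- a *known* index, where $\gamma$ is given and $\theta=\beta$;
- a *tied* index, where $\gamma=\beta_Z$ and $\theta=\beta$;
- a *free* index, where $\theta=(\beta^\top,\gamma^\top)^\top$.

The parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^p$. At a trial value $\vartheta$ the index is $U_\vartheta=U-\dot Z^\top(\vartheta-\theta)$. The vector $\dot Z$ has $Z$ in the positions of the unknown index coefficients and zeros elsewhere.

Fix $k\ge1$. For $v\in\mathbb R^k$, with $v_0=1$, let $\rho_\vartheta(v)$ have components

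$$(Y-\beta_0-\beta_Z^\top Z)v_{l-1}-\beta_1v_l,\qquad l=1,\dots,k,$$

where the coefficients are taken from $\vartheta$. This function is affine in each of $v$ and $\vartheta$. Denote its Jacobians in these arguments by $L_\vartheta$ and $\dot\rho(v)$. Without arguments, $\rho$, $L$ and $\dot\rho$ are evaluated at $\vartheta=\theta$ and $v=g(U)$. Since $\rho_\theta(H)=\varepsilon(1,X,\dots,X^{k-1})^\top$, the model implies

$$E(e\mid Q,R)=0,\qquad E(\rho\mid Z)=0.\tag{3}$$

The mean-score equations use finitely many consequences of (3). Our estimator eventually uses all of them.

### 3.2 The proposed estimator

Let $(a_j,b_j)$, $j\ge1$, enumerate the pairs of $\mathbb R^k$-valued functions $a(Q)$, $b(Z)$ in which one of the $2k$ coordinates is the indicator of a box with rational corners and the others vanish. Put

$$M=\lfloor n^{1/5}\rfloor,\qquad N=M^4,\qquad m=\lfloor n/N\rfloor,\qquad J=\lceil\log n\rceil .$$

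Divide the first $mN$ subjects into $m$ groups of size $N$. Within a group, sort the subjects by $U_\vartheta$ and cut the list into strata of $M$ consecutive subjects. Write $\mathbb E_N$ for the group average and $\langle\cdot\rangle$ for the average over a subject's stratum. We impute $H$ by its complete-case mean in the stratum:

$$\hat g=\omega\langle RH\rangle,\qquad \omega=1/\max(\langle R\rangle,M^{-1}).$$

The estimating functions of the group are

$$S_j(\vartheta)=\mathbb E_N\{Ra_j^\top(H-\hat g)+b_j^\top\rho_\vartheta(\hat g)\}.$$

To estimate their slopes, let a superscript $+$ denote the value for the subject whose rank is larger by $\nu=\lceil NM^{-1/4}/2\rceil$, modulo $N$. Define

$$\hat g'=\frac{\hat g^+-\hat g}{U_\vartheta^+-U_\vartheta},\qquad
\hat A_j=a_j+\omega\langle L_\vartheta^\top b_j-Ra_j\rangle,\qquad
\hat w_j=R\hat A_j-L_\vartheta^\top b_j,$$

$$\hat G_j(\vartheta)=\mathbb E_N\{b_j^\top\dot\rho(\hat g)+\hat w_j^\top\hat g'\dot Z^\top\}.$$

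Let $S$ and $\hat G$ stack the rows $j\le J$. The estimator has two steps.

*Step 1.* Let $\tilde S$ be the average of $S$ over the first $m_0=\lceil m/\log n\rceil$ groups. Choose $\tilde\theta$ to minimize $|\tilde S(\vartheta)|_*=\sum_{j\le J}2^{-j}|\tilde S_j(\vartheta)|$ over $\Theta\cap n^{-1/2}\mathbb Z^p$.

*Step 2.* Let $\bar S$, $\bar G$ and $\hat\Lambda$ be the averages of $S$, $\hat G$ and $NSS^\top$ over the other groups, at $\vartheta=\tilde\theta$. With $\hat\Psi=(\hat\Lambda+J^{-1}I)^{-1}$, set

$$\hat C=(\bar G^\top\hat\Psi\bar G)^{-1}\bar G^\top\hat\Psi,\qquad
\hat\theta=\tilde\theta-\hat C\bar S,\qquad \hat\Sigma=\hat C\hat\Lambda\hat C^\top.\tag{4}$$

Take $\hat C=0$ if the inverse does not exist. The procedure uses no model for $\pi$ and smooths in one dimension only.

## 4 Asymptotic properties

Conditions (i)–(vii) are stated in Appendix A.1. Let $\mathcal P$ be the class of laws of $(X,Q,R)$, each with its $\theta$ and $g$, that satisfy (1), (2) and the moment, link and density conditions (i)–(iii) with fixed constants. Condition (iv) is identifiability. Conditions (v) and (vi) concern

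$$V=E(ee^\top\mid Q),\qquad \Omega=E(\rho\rho^\top\mid Z).$$

For $a(Q)$ and $b(Z)$ with finite fourth moments, put

$$A=a+\frac{E(L^\top b-Ra\mid U)}{E(R\mid U)},\qquad \varphi(a,b)=RA^\top e+b^\top\rho,$$

$$\Gamma(a,b)=E\{b^\top\dot\rho+(RA-L^\top b)^\top g'(U)\dot Z^\top\}.$$

Write $\varphi_j$ and $\Gamma_j$ for the values at $(a_j,b_j)$. Define the matrix $\Sigma_*$ by

$$v^\top\Sigma_*v=\inf\{E\varphi(a,b)^2:\Gamma(a,b)=v^\top\}.\tag{5}$$

There is also a description in terms of information. For a direction $t$ of $\theta$ and a direction $h(U)$ of $g$, let

$$\delta=h(U)-g'(U)\dot Z^\top t,\qquad \kappa=E(\dot\rho t+L\delta\mid Z),$$

$$s(t,h)=R\delta^\top V^{-1}e-\kappa^\top\Omega^{-1}\rho.\tag{6}$$

Under (v), define $\mathcal I$ by

$$t^\top\mathcal It=\inf_h E\big(\pi\,\delta^\top V^{-1}\delta+\kappa^\top\Omega^{-1}\kappa\big),\tag{7}$$

the infimum being over $h$ with $E(\pi h^\top V^{-1}h)<\infty$. If $\mathbf h$ is a $k\times p$ matrix of smooth, compactly supported functions, define $\mathcal I_{\mathbf h}$ by $t^\top\mathcal I_{\mathbf h}t=Es(t,\mathbf ht)^2$.

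We begin with three lemmas. Within one group, put $\Delta=\vartheta-\theta$ and

$$\Phi_j=\mathbb E_N(R\hat A_j^\top e+b_j^\top\rho),\qquad
G_j=\mathbb E_N\{b_j^\top\dot\rho+\hat w_j^\top g'(U)\dot Z^\top\}.$$

Below, $\alpha$ is the Hölder exponent in (ii), and $c=\alpha/50$.

**Lemma 1** *For each $q\ge2$ the following hold, uniformly in $P\in\mathcal P$, $\vartheta\in\Theta$ and $j$.*

(a) *$E\Phi_j=0$, $\|\Phi_j\|_q=O(N^{-1/2})$, $\|G_j\|_q=O(1)$, and*
$$\|S_j-\Phi_j-G_j\Delta\|_q=O(n^{-4/7}+|\Delta|^{1+\alpha}).$$

(b) *If $|\Delta|\le n^{-2/5}$, then $E|\hat G_j-G_j|=O(n^{-c})$.*

The weights $\hat A_j$ are kept in $\Phi_j$ and not replaced by their limits. This is why the remainder has a polynomial rate although $\pi$ is not smooth.

**Lemma 2** *Let $P_n,P\in\mathcal P$, with $P_n\to P$ in total variation, and let $P$ satisfy* (iv). *Then the parameters $\theta_n$ of $P_n$ converge to $\theta$. If $\vartheta_n\to\vartheta$ in $\Theta$, the following hold under $P_n$ at the trial values $\vartheta_n$.*

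(a) *Each $ES_j$ converges, and some limit is nonzero if $\vartheta\ne\theta$.*

(b) *If $\vartheta=\theta$, then $EG_j\to\Gamma_j$ and $NE(\Phi_j\Phi_l)\to E_P(\varphi_j\varphi_l)$.*

**Lemma 3** *Let $P\in\mathcal P$.*

(a) *Under* (iv), *the rows $\Gamma_j$ span $\mathbb R^p$ and* (5) *defines a finite matrix. For every $\epsilon>0$ there are columns $C_j^0$, finitely many of them nonzero, with $\sum_jC^0_j\Gamma_j=I$ and $\operatorname{cov}(\sum_jC^0_j\varphi_j)\preceq\Sigma_*+\epsilon I$.*

(b) *Under* (iv) *and* (v), *$\mathcal I$ is nonsingular and $\Sigma_*=\mathcal I^{-1}$.*

(c) *Under* (v) *and* (vi), *$\mathcal I_{\mathbf h}$ can be made arbitrarily close to $\mathcal I$.*

We can now state the main result. Let $\zeta\sim N_p(0,I)$ be independent of the data.

**Theorem 1** *Let $P_n,P\in\mathcal P$, with $P_n\to P$ in total variation, and let $P$ satisfy* (iv). *Suppose the sample of size $n$ is drawn from $P_n$.*

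(a) *We have $\hat\Sigma\preceq\Sigma_*+o_p(1)$, and for every bounded continuous $\phi$,*
$$E\phi\{n^{1/2}(\hat\theta-\theta_n),\hat\Sigma\}-E\phi(\hat\Sigma^{1/2}\zeta,\hat\Sigma)\to0 .$$

(b) *If in addition $P_n$ and $P$ satisfy* (v), *and $P$ satisfies* (vi), *then*
$$n^{1/2}(\hat\theta-\theta_n)\xrightarrow{\mathcal D}N_p(0,\mathcal I^{-1}),\qquad \hat\Sigma\xrightarrow{p}\mathcal I^{-1}.$$

Taking $P_n=P$ gives the usual statement for a fixed law. For $k\ge2$, let $B(Z)$ be the matrix that forms $T=B^\top\rho_\theta(H)$ from the first two components of $\rho_\theta(H)$. Applying $\Gamma$ column by column, put $\Gamma_A=\Gamma(\Xi^\top,B)$. For a tied index this is $-\mathbf D$ plus the term due to estimating the index.

**Corollary 1** *Let $k\ge2$ and let $P\in\mathcal P$ satisfy* (iv).

(a) *For a known, tied or free index, the $\beta$ block of $\Sigma_*$ is at most $\tilde\Sigma$.*

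(b) *For a known index, $\Sigma_*\preceq\Sigma_A$. For a tied index, $\Sigma_*\preceq\Gamma_A^{-1}\operatorname{cov}(\varphi_A)\Gamma_A^{-\top}$ whenever $\Gamma_A$ is invertible.*

Sun and Wang's Corollary 1 matches $\tilde\Sigma$ when $\pi$ depends only on $U$ and $E(Z\mid U)=Z$. Part (a) needs neither assumption.

The next theorem shows that no further improvement is possible under the bounded design condition (vii), which includes $\beta_1\ne0$ and an atomless law of $Z$. Let $\ell\ge0$ be a bounded continuous loss with convex, symmetric sublevel sets. Let $\mathcal P_\epsilon$ consist of the $P'\in\mathcal P$ within total variation distance $\epsilon$ of $P$, and write $\theta'$ for the parameter of $P'$.

**Theorem 2** *Let $P$ satisfy* (1), (2), (ii) *and* (vii), *with $\theta$ interior to $\Theta$. Let the constants defining $\mathcal P$ be large enough, depending on $P$.*

(a) *If $\mathcal I$ is nonsingular, every estimator sequence $\theta_n^\dagger$ satisfies*
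$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\sup_{P'\in\mathcal P_\epsilon}E_{P'}\ell\{n^{1/2}(\theta_n^\dagger-\theta')\}\ \ge\ E\ell(\mathcal I^{-1/2}\zeta).\tag{8}$$
*Under* (iv), *$\hat\theta$ gives equality, also with $\limsup$ in place of $\liminf$.*

(b) *If $k=1$ and $E(X\mid Z)$ is constant, then for every $\epsilon>0$ there is $\tau>0$ such that every estimator sequence satisfies*
$$\liminf_{n\to\infty}\sup_{P'\in\mathcal P_\epsilon}P'(|\beta_{1,n}^\dagger-\beta_1'|\ge\tau)\ge1/2 .$$

All laws in (8) satisfy $E(\varepsilon\mid X,Z)=0$, yet $\mathcal I$ uses only (3). In this minimax sense, the only useful instruments for $\varepsilon$ are polynomials in $X$ of degree less than $k$, with coefficients depending on $Z$. Part (b) shows that a restriction on the first moment alone cannot in general support even locally uniform consistency.

The lower bound also constrains risks at fixed laws. Fix the law of $Z$ and the supports in (vii). Let $\mathcal B$ be the set of $(\theta,g,f,\pi)$ satisfying (1), (2) and (vii), with $\theta$ interior and $g\in C^{1,\alpha}(\mathbb R)$. Use the Euclidean norm for $\theta$, the Hölder norm for $g$, and supremum norms for $f$ and $\pi$.

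**Corollary 2** *The space $\mathcal B$ is a Baire space. For any estimator sequence, the points at which $\mathcal I$ is nonsingular and $\limsup_nE\ell\{n^{1/2}(\theta_n^\dagger-\theta)\}<E\ell(\mathcal I^{-1/2}\zeta)$ form a set of first category in $\mathcal B$.*

## 5 Illustrative examples

In both examples $k=2$ and $\theta$ is interior to $\Theta$.

### 5.1 Normal data with logistic selection

Let $(X,Y,Z)$ be nondegenerate normal with $\beta_1\ne0$, and let $\pi$ be logistic in $Q$. Unless $\pi$ is constant, it is not bounded away from zero.

If $\mu_Z$ is the slope of $X$ on $Z$, then (2) holds with

$$\gamma=\beta_Z-\frac{\operatorname{var}(\varepsilon)}{\beta_1\operatorname{var}(X\mid Z)}\,\mu_Z .$$

Thus the tied index is correct only when $X$ and $Z$ are uncorrelated. Appendix A.8 verifies (i)–(vi), so Theorem 1(b) with a free index covers every design of this kind.

Now let $X$, $Z$ and $\varepsilon$ be independent standard normal scalars, and let $\pi\equiv\pi_0\in(0,1)$. The $Z$ component of $\varphi_A$ is $Z\{R\varepsilon+(1-R)E(\varepsilon\mid U)\}$. Hence the $\beta_Z$ entry of $\Sigma_A$ is

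$$\pi_0+\frac{1-\pi_0}{1+\beta_1^2}.$$

This is below the full-data Cramér–Rao bound, which is $1$ when $\gamma$ is unknown. So $\Sigma_A$ cannot be the covariance of a regular estimator that estimates the index.

For a known index, take $a=0$ and $b=-(Z,0)^\top$ in (5). Then $\varphi=-ZE(\varepsilon\mid U)$ and $\Gamma=(0,0,1)$. The $\beta_Z$ entry of $\Sigma_*$ is therefore at most $1/(1+\beta_1^2)$, and the gain over $\Sigma_A$ is unbounded as $\beta_1$ grows.

### 5.2 A bounded design

Let $Z$ be uniform on $[-1,1]$ and independent of $(X,U)$. Let $(X,U)$ have density

$$\tfrac14\big[1+\tfrac14x\{u+\cos(\lambda u)\}\big]\quad\text{on }[-1,1]^2,$$

where $\lambda>0$ and $\sin\lambda=0$. Take $Y=U+\beta_ZZ$, a tied index, and $\pi\equiv\pi_0>0$. Integration gives $\beta_0=0$, $\beta_1=1/12$, $g_1(u)=\{u+\cos(\lambda u)\}/12$, $g_2=1/3$ and

$$\sigma^2(x)=\operatorname{var}(\varepsilon\mid X=x)=\frac13+\frac{x\cos\lambda}{2\lambda^2}-\frac{x^2}{144}>\frac14 .$$

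The components of $\rho$ are linearly independent functions of $U$, so (vii) holds. Conditions (ii) and (iv) hold as well.

Since $g'^\top V^{-1}g'\ge(g_1')^2/V_{11}\ge3(g_1')^2$, the first term of (7) is at least $\pi_0\lambda^2t_Z^2/288$. The asymptotic variance of $\hat\beta_Z$ is thus at most $288/(\pi_0\lambda^2)$, which tends to zero as $\lambda$ grows. The corresponding entry of $\Sigma_A$ is at least $3\pi_0/4$. Those of $\tilde\Sigma$ and of the bound of Robins et al. (1994) are at least the full-data bound for model (1), which is $3/E\sigma^{-2}(X)\ge3/4$.

This example also separates the minimax bound from the classical one. Let $W_0=(1,X)^\top$, $\mathbf D_0=E(W_0W_0^\top)$ and

$$\mathbf M_0=\operatorname{cov}(W_0\varepsilon)=\Omega+E(LVL^\top).$$

For $t=(t_0,t_1,0)^\top$, take $b=\mathbf M_0^{-1}\mathbf D_0(t_0,t_1)^\top$ and $h=VL^\top b$ in (7). Then $\kappa=-\Omega b$ and $t^\top\mathcal It\le b^\top\mathbf M_0b$. Hence the $(\beta_0,\beta_1)$ block of $\mathcal I^{-1}$ is at least the least squares covariance $\mathbf D_0^{-1}\mathbf M_0\mathbf D_0^{-1}$.

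The classical bound does not depend on whether $\pi$ is known (Robins et al. 1994). Its corresponding block is therefore at most $\pi_0^{-1}[E\{W_0W_0^\top/\sigma^2(X)\}]^{-1}$, the covariance of weighted least squares on the complete cases. No nonzero affine function remains affine after multiplication by $\sigma^2$, so weighting is a strict improvement in every direction. For $\pi_0$ near $1$, the classical bound for $(\beta_0,\beta_1)$ is thus strictly below the minimax covariance.

## 6 Concluding remarks

We have replaced the single-index mean-score estimator by one that uses all of the restrictions (3). Its limit theory covers an estimated index and rough selection probabilities whose inverses have all moments. Under the bounded design condition and identifiability, it attains the exact local minimax risk.

The lower bound has been proved only under (vii). Its extension to unbounded designs, and the case $\beta_1=0$, remain open here. The results are asymptotic: the sizes $M$, $N$ and $J$ were chosen for the proofs, and we have not studied finite-sample performance.

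## Appendix A

### A.1 Regularity conditions

Fix $\alpha\in(0,1]$ and constants $K,K_1,K_2,\dots$.

(i) $E(|X|^q+|Q|^q+\pi^{-q})\le K_q$ for every positive integer $q$.

(ii) $g$ is differentiable, $|g(0)|+|g'(0)|\le K$, and $|g'(u)-g'(v)|\le K(1+|u|+|v|)^K|u-v|^\alpha$.

(iii) Given $Z$, the response $Y$ has a Lebesgue density bounded by $K$.

(iv) $\theta$ is interior to $\Theta$. There is no other $\vartheta\in\Theta$ for which $E(H\mid Q)$ is a function of $U_\vartheta$ and $E\{\rho_\vartheta(H)\mid Z\}=0$. There is no $t\ne0$ for which $g'(U)\dot Z^\top t$ is a function of $U$ and $E(\dot\rho t\mid Z)=0$.

(v) $V$ and $\Omega$ are invertible, and $E(|V^{-1}|^2+|\Omega^{-1}|^2)\le K$.

(vi) For some $K'$ and all $h(U)$ for which the right side is finite,
$$E\{E(Lh\mid Z)^\top\Omega^{-1}E(Lh\mid Z)\}\le K'E(\pi h^\top V^{-1}h).$$

(vii) $Z$ is bounded and has an atomless law. Given $Z=z$, the pair $(X,Y)$ has a density $f(x,y\mid z)$ supported on a product of intervals $\mathcal X\times\mathcal Y_z$, with bounded measurable endpoints. On this support $f$ is bounded above and away from zero, uniformly in $z$. Both $\pi$ and the smallest eigenvalue of $\Omega$ are bounded away from zero, and $\beta_1\ne0$.

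For a known or tied index and interior $\theta$, condition (iv) holds if $k\ge2$ and $\mathbf D$ is nonsingular, because the restrictions given $Z$ imply the normal equations. For $k=1$ it holds if the components of $E(W\mid Z)$ are linearly independent. Under (vii) the eigenvalues of $V$ are bounded above and away from zero, so (i), (iii), (v) and (vi) hold with suitable constants.

### A.2 Proof of Lemma 1

All variables attached to the subjects of a group are equivariant under relabelling. Hence $E\xi=E\,\mathbb E_N\xi$ for each such variable $\xi$. Call $\xi$ *tame* if each of its moments is bounded uniformly in $n$, $j$, $\vartheta$ and $P$. We write $F$ for a nonnegative tame variable that may change from line to line.

Sums, products, stratum averages and shifts $\xi^+$ of tame variables are tame. The maximum of a tame variable over a group has $L^q$ norm $O(n^\epsilon)$ for all $q$ and $\epsilon>0$.

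We first show that $\omega$ is tame. Given all values of $U_\vartheta$, the count $M\langle R\rangle$ is a sum of independent Bernoulli variables with mean $\mu=M\langle E(R\mid U_\vartheta)\rangle$. By Chernoff's inequality, the conditional mean of $\max(M\langle R\rangle,1)^{-q}$ is at most $(2/\mu)^q+\exp(-\mu/8)\le C_q\mu^{-q}$. Jensen's inequality gives $E\omega^q\le C_qE\pi^{-q}$. Consequently $\hat g$, $\hat A_j$ and $\hat w_j$ are tame. Also $P(\langle R\rangle=0)\le P(\omega\ge M)=O(M^{-q})$ for every $q$.

Let $r$ be the range of $U_\vartheta$ in a subject's stratum, and put $r_0=r+1\{\langle R\rangle=0\}$. The strata occupy disjoint intervals, so $\mathbb E_Nr\le2(M/N)\max|U_\vartheta|$. Since $M/N\asymp n^{-3/5}$,

$$\|\mathbb E_N(Fr_0)\|_q=O(n^{-4/7}).\tag{A.1}$$

In a stratum containing a complete case, $\langle\hat w_j\rangle=0$. If $h$ and $h'$ have polynomial growth, then $|h(U_\vartheta)-\langle h(U_\vartheta)\rangle|\le Fr$. It follows that

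$$\|\mathbb E_N\{\hat w_j^\top h(U_\vartheta)\}\|_q=O(n^{-4/7}).\tag{A.2}$$

(a) Put $v=L_\vartheta^\top b_j-Ra_j$. Since $\rho_\vartheta$ is affine in each argument,

$$S_j=\mathbb E_N\big[Ra_j^\top e+b_j^\top(\rho+\dot\rho\Delta)+v^\top\{\hat g-g(U)\}\big].$$

Moreover, $\mathbb E_N(v^\top\hat g)=\mathbb E_N[R\omega\langle v\rangle^\top\{e+g(U)\}]$. This gives the exact identity

$$S_j=\Phi_j+\mathbb E_N\{b_j^\top\dot\rho\Delta+\hat w_j^\top g(U)\}.$$

By (ii), $g(U)=g(U_\vartheta)+g'(U)\dot Z^\top\Delta+O(F|\Delta|^{1+\alpha})$. Applying (A.2) with $h=g$ proves the expansion.

Given all $(Q,R)$, the terms $R\hat A_j^\top e$ are independent and centered. The terms $b_j^\top\rho$ are independent and centered unconditionally. The Marcinkiewicz–Zygmund inequality gives the bound for $\Phi_j$. The bound for $G_j$ follows from tameness.

(b) Write

$$\hat g-g(U_\vartheta)=\omega\langle Re\rangle+\omega\langle R\{g(U)-g(U_\vartheta)\}\rangle+\{\omega\langle Rg(U_\vartheta)\rangle-g(U_\vartheta)\}.$$

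The first two terms have $L^2$ norms $O(M^{-1/2})$ and $O(|\Delta|)$. The third is tame and bounded by $Fr_0$, so its second moment is $O(n^{-4/7})$ by (A.1). Thus $\|\hat g-g(U_\vartheta)\|_2=O(M^{-1/2})$.

Let $\tau=|U_\vartheta^+-U_\vartheta|$. For large $n$ the two ranks differ by at least $\nu$, and $U_\vartheta$ has density at most $K$. Hence $K\tau$ is stochastically larger than a $\mathrm{Beta}(\nu,N+1-\nu)$ variable. This gives $\|1/\tau\|_q=O(N/\nu)=O(M^{1/4})$.

The sum of $\tau$ over the group is at most $2\nu$ times the range of $U_\vartheta$ in the group. Therefore $E\tau=O(M^{-1/5})$. By (ii),

$$|\hat g'-g'(U)|\le\tau^{-1}\{|\hat g-g(U_\vartheta)|+|\hat g-g(U_\vartheta)|^+\}+F(\tau^\alpha+|\Delta|^\alpha).$$

Since $\tau$ is tame, Hölder's inequality yields

$$E\{F|\hat g'-g'(U)|\}=O\{M^{-1/4}+(E\tau)^{\alpha/2}+|\Delta|^\alpha\}=O(n^{-c}).$$

Finally, $|\hat G_j-G_j|\le\mathbb E_N[F\{|\hat g-g(U)|+|\hat g'-g'(U)|\}]$. □

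### A.3 Proof of Lemma 2

By compactness and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\theta_n\to\bar\theta$ and $(g_n,g_n')\to(\bar g,\bar g')$ locally uniformly. Condition (i) lets us pass to the limit in

$$E_{P_n}[a_j^\top\{H-g_n(U_{\theta_n})\}]=0,\qquad E_{P_n}\{b_j^\top\rho_{\theta_n}(H)\}=0 .$$

Rational boxes determine finite signed measures. Hence (iv) gives $\bar\theta=\theta$, and $\bar g(U)=g(U)$ almost surely. Since $U$ has a density, also $\bar g'(U)=g'(U)$ almost surely. Thus $\theta_n\to\theta$, and $g_n(U_{\theta_n})$ and $g_n'(U_{\theta_n})$ converge in probability to $g(U)$ and $g'(U)$.

We use the following fact. Suppose that probability measures $\mu_n\to\mu$ and signed measures $u_n\mu_n\to u\mu$ in total variation. Then, for bounded $\phi$,

$$\int|u_n-\phi|\,d\mu_n\to\int|u-\phi|\,d\mu,\tag{A.3}$$

because the left side is the variation norm of $u_n\mu_n-\phi\mu_n$. Approximating $u$ by $\phi$ shows that $u_n-u\to0$ in $\mu_n$-probability.

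Let $\xi$ be a fixed function of $(X,Q,R)$ of polynomial growth. We claim that

$$\langle\xi\rangle-E_P(\xi\mid U_\vartheta)\to0\quad\text{in probability under }P_n.\tag{A.4}$$

The measures $E_{P_n}\{\xi1(U_{\vartheta_n}\in\cdot)\}$ converge in total variation to $E_P\{\xi1(U_\vartheta\in\cdot)\}$. Indeed, (i) allows us to replace $P_n$ by $P$. Given $Z$, changing the trial value then translates an integrable density, and translation is continuous in $L^1$. Dominated convergence over $Z$ completes this argument, which also applies with $\xi=1$.

Thus (A.3) holds for $u_n=E_{P_n}(\xi\mid U_{\vartheta_n}=\cdot)$ and $u=E_P(\xi\mid U_\vartheta=\cdot)$. Choose a bounded Lipschitz $\phi$ with $E_P|u(U_\vartheta)-\phi(U_\vartheta)|<\epsilon$. Evaluating $u_n$ and $\phi$ at $U_{\vartheta_n}$, we have

$$E|\langle\xi-u_n\rangle|=O(M^{-1/2}),\qquad E|\langle u_n-\phi\rangle|\le\epsilon+o(1),\qquad E|\langle\phi\rangle-\phi|\to0 .$$

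These follow from conditional independence, (A.3) and (A.1), respectively. Also $\phi(U_{\vartheta_n})-\phi(U_\vartheta)\to0$ in probability. Letting $\epsilon\downarrow0$ proves (A.4).

By tameness, expectations converge as well. With $g_\vartheta=E(RH\mid U_\vartheta)/E(R\mid U_\vartheta)$,

$$ES_j\to E_P\{Ra_j^\top(H-g_\vartheta)+b_j^\top\rho_\vartheta(g_\vartheta)\}.$$

If all these limits vanish, then $E(H\mid Q)=g_\vartheta$ because $\pi>0$, and $E\{\rho_\vartheta(H)\mid Z\}=0$. Condition (iv) forces $\vartheta=\theta$, which proves (a).

If $\vartheta=\theta$, then (A.4) shows that $\hat A_j$ converges in probability to the function $A$ of $(a_j,b_j)$. Conditioning on all $(Q,R)$ gives

$$NE(\Phi_j\Phi_l)=E\{R(\hat A_j^\top e)(\hat A_l^\top e)+(b_j^\top\rho)(b_l^\top\rho)\}.$$

Part (b) now follows from tameness. □

### A.4 Proof of Lemma 3

Let $\delta(Q)$ and $\kappa(Z)$ be any functions in $L^{3/2}$, and put $\bar\delta=E(R\delta\mid U)/E(R\mid U)$. For bounded $a$ and $b$, conditioning on $U$ gives

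$$E(RA^\top\delta-b^\top\kappa)=E\{Ra^\top(\delta-\bar\delta)\}+E\{b^\top(L\bar\delta-\kappa)\}.\tag{A.5}$$

This vanishes for all $(a_j,b_j)$ exactly when $\delta$ is a function of $U$ and $\kappa=E(L\delta\mid Z)$.

(a) For $\delta=-g'(U)\dot Z^\top t$ and $\kappa=E(\dot\rho t+L\delta\mid Z)$, the left side of (A.5) is $-\Gamma(a,b)t$. By (iv), no $t\ne0$ is annihilated by every $\Gamma_j$.

For large $J$, minimize the variance of $\sum_{j\le J}c_j\varphi_j$ subject to $\sum_{j\le J}c_j\Gamma_j=v^\top$. This finite-dimensional problem has a solution linear in $v$, and its value is a quadratic form $v^\top\Sigma_Jv$. The matrices $\Sigma_J$ decrease to a limit $\Sigma_\infty$.

The inequality $\Gamma(a,b)\Sigma_\infty\Gamma(a,b)^\top\le E\varphi(a,b)^2$ holds on the span of the $(a_j,b_j)$. This span is dense in $L^4\times L^4$, and both sides are continuous there by (i) and Hölder's inequality. So the inequality holds for all $(a,b)$. Hence $\Sigma_\infty=\Sigma_*$, which proves (a).

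(b) Let $\mathcal S$ be the Hilbert space of square-integrable variables of the form (6), with arbitrary $\delta(Q)$ and $\kappa(Z)$. The squared norm is the expectation in (7). By (i) and Hölder's inequality, its finiteness implies $\delta,\kappa\in L^r$ for every $r<2$.

Each $\varphi_j$ belongs to $\mathcal S$, and its inner product with an element of $\mathcal S$ is (A.5). The orthogonal complement of the $\varphi_j$ in $\mathcal S$ therefore consists of the square-integrable variables $s(0,h)$.

By (v), $s(t,0)\in\mathcal S$. Let $t^\top s^*$ be its projection on the closed span of the $\varphi_j$. Then

$$\mathcal I=E(s^*s^{*\top}),\qquad E(\varphi_js^{*\top})=-\Gamma_j .$$

By (a), $\mathcal I$ is nonsingular. The Cauchy–Schwarz inequality gives $\Sigma_J\succeq\mathcal I^{-1}$.

Conversely, approximate $-\mathcal I^{-1}s^*$ by finite sums $\sum_jC_j\varphi_j$. Their covariances tend to $\mathcal I^{-1}$, and $\sum_jC_j\Gamma_j\to I$. Renormalizing shows that $\Sigma_*\preceq\mathcal I^{-1}$.

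(c) Smooth compactly supported functions are dense for the norm $\{E(\pi h^\top V^{-1}h)\}^{1/2}$. To see this, first truncate $h$, and then approximate in $L^2$ of the finite measure $E\{|V^{-1}|1(U\in\cdot)\}$. By (vi), $h\mapsto s(0,h)$ is continuous in this norm. The projection in (b) did not use (iv). Approximating the minimizing $h$ for each coordinate vector $t$ proves the claim. □

### A.5 Proof of Theorem 1

*The preliminary estimator.* We claim that, for some $c_0>0$ and all large $n$,

$$|ES(\vartheta)|_*+n^{-1/2}\ge c_0|\vartheta-\theta_n|\qquad\text{for all }\vartheta\in\Theta.\tag{A.6}$$

Otherwise there is a subsequence with $\vartheta_n\to\vartheta$ on which the left side is $o(|\Delta_n|)$, where $\Delta_n=\vartheta_n-\theta_n$. Lemma 2(a) forces $\vartheta=\theta$. Along a further subsequence, $\Delta_n/|\Delta_n|$ tends to a unit vector $t$. Lemmas 1(a) and 2(b) then give $\Gamma_jt=0$ for all $j$, contrary to Lemma 3(a).

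By Lemma 1(a) and the independence of the groups, the $L^q$ norm of $|\tilde S-ES|_*$ is $O\{m_0^{-1/2}(N^{-1/2}+|\vartheta-\theta_n|)\}$. The grid has $O(n^{p/2})$ points. Fix $0<\epsilon<c/4$ and take $q$ large. With probability tending to one, at every grid point,

$$|\tilde S(\vartheta)-ES(\vartheta)|_*\le n^\epsilon m_0^{-1/2}(N^{-1/2}+|\vartheta-\theta_n|).$$

Here $n^\epsilon m_0^{-1/2}\to0$. On this event the criterion is $O(n^{-1/2+2\epsilon})$ at the grid point nearest to $\theta_n$. By (A.6), $|\tilde\theta-\theta_n|\le n^{-1/2+c/2}$ with probability tending to one.

The remaining $m_1=m-m_0$ groups are independent of $\tilde\theta$. It therefore suffices to prove the conclusions with $\tilde\theta$ replaced by an arbitrary deterministic sequence $\vartheta_n$ satisfying this bound.

*Part* (a). Put $\Gamma^{(n)}=EG$ and $\Lambda_n=NE(\Phi\Phi^\top)$. Let $\bar\Phi$ be the average of $\Phi$ over the remaining groups. Lemma 1 gives $N^{1/2}\|S_j-\Phi_j\|_q=O(n^{-c})$. Since $m_1\asymp n^{1/5}$, it also gives the following bounds in $L^1$, uniformly over entries:

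$$\bar G-\Gamma^{(n)}=O(n^{-c}),\qquad \hat\Lambda-\Lambda_n=O(n^{-c}),\qquad \bar S-\bar G\Delta_n-\bar\Phi=O(n^{-1/2-c/2}).\tag{A.7}$$

Define $\Psi_n$, $C_n$ and $\Sigma^{(n)}$ as in (4), using $\Gamma^{(n)}$ and $\Lambda_n$. Take $C^0$ from Lemma 3(a), padded with zero columns. By Lemma 2(b), $C^0\Gamma^{(n)}\to I$, so $\Gamma^{(n)}$ has full column rank for large $n$. With $\check C=(C^0\Gamma^{(n)})^{-1}C^0$, the Gauss–Markov inequality yields

$$\Sigma^{(n)}\preceq(\Gamma^{(n)\top}\Psi_n\Gamma^{(n)})^{-1}\preceq\check C(\Lambda_n+J^{-1}I)\check C^\top\preceq\Sigma_*+\epsilon I+o(1),\tag{A.8}$$

where $\epsilon>0$ is arbitrary.

In operator norm, $|\Psi_n|\le J$, $|\hat\Psi|\le J$ and $|\Gamma^{(n)}|=O(J^{1/2})$. Together with (A.7) and (A.8), these bounds give $|C_n|=O(J^{3/2})$ and $\hat C-C_n=O_p(n^{-c/2})$. Since $\hat C\bar G=I$ with probability tending to one,

$$n^{1/2}(\hat\theta-\theta_n)=-n^{1/2}C_n\bar\Phi+o_p(1),\qquad \hat\Sigma=\Sigma^{(n)}+o_p(1).$$

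The vectors $N^{1/2}C_n\Phi$ are independent and identically distributed across groups. They have mean zero, covariance $\Sigma^{(n)}$ and fourth moment $O(J^8)$. Also $Nm_1/n\to1$ and $J^8/m_1\to0$. Lyapunov's theorem applies along every subsequence on which the bounded sequence $\Sigma^{(n)}$ converges. This proves (a).

*Part* (b). It remains to bound $\Sigma^{(n)}$ from below. Fix $\mathbf h$, and define the vector $s_n$ by $t^\top s_n=s(t,\mathbf ht)$, computed under $P_n$. Conditioning on all $(Q,R)$ gives

$$\begin{aligned}
NE(\Phi_j\,\mathbb E_Ns_n^\top)t&=E(R\hat A_j^\top\delta-b_j^\top\kappa)\\
&=E\{\hat w_j^\top\mathbf h(U)\}t-EG_jt+O(|\Delta_n|).
\end{aligned}$$

The first term on the last line is $O(n^{-4/7}+|\Delta_n|)$ by (A.2). Since $C_n\Gamma^{(n)}=I$ and $|C_n|=O(J^{3/2})$, the covariance between $N^{1/2}C_n\Phi$ and $N^{1/2}\mathbb E_Ns_n$ tends to $-I$.

By the first paragraph of Appendix A.3 and (A.3), the functions $V$, $\Omega$, $\delta$ and $\kappa$ under $P_n$ converge in probability to those under $P$. By (i) and (v), the variables $R\delta^\top V^{-1}\delta+\kappa^\top\Omega^{-1}\kappa$ are bounded in $L^{3/2}$. Hence $E(s_ns_n^\top)\to\mathcal I_{\mathbf h}$.

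The Cauchy–Schwarz inequality now gives $\Sigma^{(n)}\succeq\mathcal I_{\mathbf h}^{-1}+o(1)$. By Lemma 3(b), (c) and (A.8), $\Sigma^{(n)}\to\mathcal I^{-1}$. □

### A.6 Proof of Theorem 2

We first construct a parametric family that satisfies (3), but possibly not (1). We then show that its samples are nearly those of mixtures of laws satisfying both (1) and (2).

*A family satisfying* (3). Fix $\mathbf h$ and $0<\eta<1/2$. For small $t$, set

$$g_t=g+\mathbf ht,\qquad v_t=g_t(U_{\theta+t}),\qquad \varrho_t=\rho_{\theta+t}(v_t),$$

and let $\lambda_t=-\{E(\varrho_t\rho^\top\mid Z)\}^{-1}E(\varrho_t\mid Z)$. Define

$$\bar f_t=f\,(1+\lambda_t^\top\rho)\,[1+\{v_t-g(U)\}^\top V^{-1}e].$$

The first factor after $f$ tilts the law of $Y$ given $Z$, and the second tilts the law of $X$ given $Q$. By (vii), $\bar f_t$ is a conditional density for small $t$. Under it,

$$E(H\mid Q)=v_t,\qquad E\{\rho_{\theta+t}(H)\mid Z\}=0.\tag{A.9}$$

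Let $\bar P_t$ be the observed-data law obtained from $\bar f_t$, the original law of $Z$, and the selection probability $(1-\eta)\pi$. Take $\delta$ and $\kappa$ as in $s(t,\mathbf ht)$. Uniformly on the support,

$$v_t-g(U)=\delta+o(|t|),\qquad \lambda_t=-\Omega^{-1}\kappa+o(|t|).$$

Thus $d\bar P_t/d\bar P_0=1+s(t,\mathbf ht)+o(|t|)$ uniformly. The family is differentiable in quadratic mean at zero, with information $\bar{\mathcal I}$ satisfying $(1-\eta)\mathcal I_{\mathbf h}\preceq\bar{\mathcal I}\preceq\mathcal I_{\mathbf h}$.

*Restoring the regression model.* Fix $z$ and take the regression coefficients from $\theta+t$. Write the error as $\varepsilon_t=y-\mu-\beta_1x$, where $\mu=\beta_0+\beta_Z^\top z$. Put

$$r(x)=\int\varepsilon_t\bar f_t\,dy .$$

Then $r=O(|t|)$ uniformly, and (A.9) gives $\int x^lr\,dx=0$ for $l<k$.

Let $\phi$ be the polynomial of degree $k+1$ on $\mathcal X$ that is orthogonal to $1,\dots,x^k$ and has $\int x^{k+1}\phi\,dx=1$. Since $\beta_1\ne0$, we may define

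$$\phi_2=-\beta_1^{-1}\Big(\int x^kr\,dx\Big)\phi,\qquad \phi_1=r+\beta_1x\phi_2 .$$

Both functions are orthogonal to $1,\dots,x^k$. Let $\chi_1$ and $\chi_2$ be the affine functions on $\mathcal Y_z$ with

$$\int\chi_1\,dy=\int(y-\mu)\chi_2\,dy=0,\qquad \int(y-\mu)\chi_1\,dy=\int\chi_2\,dy=1 .$$

They are uniformly bounded, because the upper bound on $f$ bounds the length of $\mathcal Y_z$ from below. The function $d(x,y)=\phi_1\chi_1+\phi_2\chi_2$ is $O(|t|)$ and satisfies

$$\int x^ld(x,y)\,dx=0\quad(0\le l\le k),\qquad \int\varepsilon_td(x,y)\,dy=\phi_1-\beta_1x\phi_2=r.\tag{A.10}$$

Cut $\mathcal Y_z$ into eight equal intervals. Let $\sigma(y)\in\{-1,1\}$ have the signs $+,-,-,+,-,+,+,-$ on them. This function is orthogonal to all polynomials of degree at most two. Since $\varepsilon_td$ is quadratic in $y$, we have $\int\varepsilon_t\sigma d(x,y)\,dy=0$.

For $\xi=\pm1$ define

$$f_{t,\xi}=\bar f_t-d+\xi\eta^{-1}\sigma d,\qquad \pi_\xi=(1-\eta)\pi\,(1+\xi\eta\sigma).$$

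Then $\pi/4\le\pi_\xi\le1$, and $f_{t,\xi}$ is positive when $|t|/\eta$ is small. By (A.10), $f_{t,\xi}$ has the same $y$-marginal and the same first $k$ conditional moments as $\bar f_t$. Moreover, $\int\varepsilon_tf_{t,\xi}\,dy=0$ for every $x$.

Hence every measurable choice of signs $\xi(z)$ gives a law satisfying (1) and (2) with parameters $(\theta+t,g_t)$. Uniformly in the signs,

$$\|f_{t,\xi}-f\|_\infty=O(|t|/\eta),\qquad \|\pi_\xi-\pi\|_\infty\le2\eta,\qquad \|g_t-g\|_{C^{1,\alpha}}=O(|t|).\tag{A.11}$$

For any $\epsilon>0$, taking first $\eta$ and then $t$ small puts all these laws in $\mathcal P_\epsilon$. They also satisfy (vii).

*Mixing.* Because $\sigma^2=1$,

$$\tfrac12\sum_{\xi=\pm1}\pi_\xi f_{t,\xi}=(1-\eta)\pi\bar f_t .$$

For incomplete cases the corresponding identity is

$$\tfrac12\sum_{\xi=\pm1}(1-\pi_\xi)\int f_{t,\xi}\,dx=\{1-(1-\eta)\pi\}\int\bar f_t\,dx .$$

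So, given $Z$, averaging over a fair sign reproduces the observed-data law $\bar P_t$.

Partition the range of $Z$ into $n^3$ cells of equal probability, and give the cells independent fair signs. The probability that two subjects share a cell is at most $1/n$. If none do, their signs are independent. The mixture of the $n$-sample laws is therefore within total variation distance $1/n$ of $\bar P_t^{\,n}$.

(a) We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11). For a family that is differentiable in quadratic mean with nonsingular information $\bar{\mathcal I}$, it gives

$$\sup_{\mathcal F}\liminf_n\max_{t\in\mathcal F}E_{\bar P_{t/\sqrt n}}\ell\{n^{1/2}(\theta_n^\dagger-\theta)-t\}\ge E\ell(\bar{\mathcal I}^{-1/2}\zeta),$$

where $\mathcal F$ ranges over finite subsets of $\mathbb R^p$.

For large $n$, each risk on the left is within $O(1/n)$ of an average of risks over $\mathcal P_\epsilon$. By Anderson's lemma, the right side is at least $E\ell(\mathcal I_{\mathbf h}^{-1/2}\zeta)$. Lemma 3(c) now proves (8).

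Under (iv), Theorem 1(a), Lemma 3(b) and Anderson's lemma bound the upper limit of the risk of $\hat\theta$ by $E\ell(\mathcal I^{-1/2}\zeta)$ along every sequence $P_n\to P$ in $\mathcal P$. A diagonal argument gives the asserted equality.

(b) Take $\mathbf h=0$. Let $t$ have coordinates $(-2\tau EX,2\tau)$ for $(\beta_0,\beta_1)$ and zeros elsewhere. Then $v_t=g(U)$ and $E(\varrho_t\mid Z)=0$, so $\bar P_t=\bar P_0$.

For small fixed $\eta$ and $\tau$, the mixtures for $0$ and $t$ are supported in $\mathcal P_\epsilon$. They are within total variation distance $2/n$ of each other, while their values of $\beta_1$ differ by $2\tau$. The two probabilities of an error of at least $\tau$ thus sum to at least $1-2/n$. □

### A.7 Proofs of Corollaries 1 and 2

For Corollary 1, note that $\psi=B^\top\rho$ and $\Xi=B^\top L$. For matrices $a$ and $b$, taken column by column, (5) implies

$$\Gamma(a,b)\,\Sigma_*\,\Gamma(a,b)^\top\preceq\operatorname{cov}\{\varphi(a,b)\}.$$

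First take $(a,b)=(\Xi^\top/\pi,B)$. Then $A=a$, $\varphi=\psi+R(T-\psi)/\pi$ and $E(RA-L^\top B\mid Q)=0$. So $\Gamma=-\mathbf D$, padded with zero columns for a free index. This proves (a). Next take $(a,b)=(\Xi^\top,B)$. Then $\varphi=\varphi_A$ and $\Gamma=\Gamma_A$, which equals $-\mathbf D$ when $\dot Z=0$. This proves (b).

For Corollary 2, the model equations and the constraints on densities and probabilities define a closed subset of a Banach space. The remaining requirements on $\mathcal B$ are open conditions, so $\mathcal B$ is a Baire space.

The risk at each sample size is continuous on $\mathcal B$. For rational $u$ and integer $n_0$, the set $\mathcal B_{u,n_0}$ on which the risk is at most $u$ for all $n\ge n_0$ is therefore closed. Each exceptional point belongs to some $\mathcal B_{u,n_0}$ with $u<E\ell(\mathcal I^{-1/2}\zeta)$.

By (A.11), the proof of (8) applies to neighborhoods in $\mathcal B$. The point is thus not interior to $\mathcal B_{u,n_0}$. The exceptional set lies in a countable union of boundaries of closed sets, and each such boundary is nowhere dense. □

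### A.8 Conditions for the normal design

Conditions (i)–(iii) hold because $g$ is polynomial and $1/\pi-1$ is the exponential of an affine function of $Q$. Since $g_1$ is affine and nonconstant and $Q$ is nondegenerate, the index restrictions in (iv) determine $\gamma$ and exclude nonzero directions of $\gamma$. The normal equations then do the same for $\beta$.

Put $u_1=X-g_1(U)$ and $u_2=Y-E(Y\mid Z)$. These are normal and independent of $Q$ and of $Z$, respectively. Because $\beta_1\ne0$, there are nonzero constants $c_1$ and $c_2$ such that

$$e=\begin{pmatrix}1&0\\2g_1(U)&1\end{pmatrix}\begin{pmatrix}u_1\\u_1^2-Eu_1^2\end{pmatrix},\qquad
\rho=\begin{pmatrix}1&0\\E(X\mid Z)&1\end{pmatrix}\begin{pmatrix}c_1u_2\\c_2(u_2^2-Eu_2^2)\end{pmatrix}.$$

Thus $V^{-1}$ and $\Omega^{-1}$ have polynomial entries, which gives (v).

For (vi), suppose that $E(\pi h^\top V^{-1}h)\le1$. By Hölder's inequality, $\phi(U)=(1+|U|)|h(U)|$ is bounded in $L^r$ for each $r<2$. Let $\varrho<1$ be the multiple correlation of $U$ with $Z$. Nelson's (1973) inequality states that $\|E\{\phi(U)\mid Z\}\|_{r'}\le\|\phi(U)\|_r$ when $1<r\le r'$ and $\varrho^2(r'-1)\le r-1$. We can choose $r<2<r'$. Since $|E(Lh\mid Z)|\le C(1+|Z|)E\{\phi(U)\mid Z\}$, another application of Hölder's inequality proves (vi). □
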